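# A note on bootstrap large deviations for convex sets and countable parameter spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent and identically distributed data, the nonparametric bootstrap is shown to reproduce, almost surely, the exponential rate of the probability that the empirical measure falls in a fixed measurable convex set. No topology, interior point or moment condition is needed. In a countable parameter space without nuisance parameters, the bootstrap therefore has the right rate for each value of the maximum likelihood estimator. Any exponential bound on the total error probability also passes to the bootstrap, up to a subexponential factor. The converse is false: in one model with bounded loglikelihood ratios, the estimator errs with probability $n^{-2+o(1)}$ while the bootstrap reports an exponentially small chance of error.

## 1 Bootstrap deviations and convex sets

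Let $X_1,X_2,\ldots$ be independent observations from a distribution $P$ on an arbitrary measurable space $\mathcal X$, and write $P_n=(1/n)\sum_{i\le n}\delta_{X_i}$. Draw $Y_{n,1},\ldots,Y_{n,m}$ with replacement from the first $n$ observations (Efron, 1979), and let $P^*_{n,m}$ be their empirical measure. Probability conditional on the data is denoted $\Pr^*$.

Fix a convex set $C$ of probability measures on $\mathcal X$. We suppose only that $C$ is *measurable*, in the sense that $\{x\in\mathcal X^m:(1/m)\sum_i\delta_{x_i}\in C\}$ is product measurable for every $m$. Put

$$p_m=\Pr(P_m\in C),\qquad q_{n,m}={\Pr}^*(P^*_{n,m}\in C),\qquad q_n=q_{n,n}.$$

Convexity gives $p_{m+m'}\ge p_mp_{m'}$, the inequality on which Bahadur and Zabell (1979) base their theory. Hence

$$p_m^{1/m}\to\rho=\sup_k p_k^{1/k} \tag{1}$$

along the multiples of $d=\gcd\{m:p_m>0\}$, and $p_m=0$ for other $m$. (Take $d=1$ if every $p_m$ is zero.)

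Newton (1993) proved that $q_n^{1/n}\to\rho$ for half-spaces $\{Q:\int x\,dQ>a\}$, under conditions on the moment generating function. He later treated the whole bootstrap empirical measure on a finite sample space (Newton, 1996). Large deviation principles on more general spaces appear in Barbe and Bertail (1995), Chaganty and Karandikar (1996), and Trashorras and Wintenberger (2014). Such a principle places the exponent of $q_n$ between the infima of the Kullback–Leibler number

$$K(Q|P)=\int\log\frac{dQ}{dP}\,dQ$$

over the closure and over the interior of $C$. A set defined by infinitely many inequalities often has no interior, and these bounds then leave open whether $p_n$ and $q_n$ have the same rate. Our main result is that they always do.

**Theorem 1** *Let $C$ be convex and measurable. Then*

$$q_n^{1/n}-p_n^{1/n}\to0\qquad a.s.$$

*More generally, with probability one, $q_{n,m_n}^{1/m_n}-p_{m_n}^{1/m_n}\to0$ for every sequence $m_n\to\infty$.*

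The difficulty comes from ties. If $P$ is a continuous distribution on the line, nearly all bootstrap samples lie in a $P^n$-null set. For instance, the nonconvex set of measures that are not uniform on their support has $p_n=0$ and $q_n\to1$. We show that convexity alone excludes such behavior, by writing a sample without ties as an exact mixture of small samples with ties.

For the chance of leaving $C$, half of the conclusion survives.

**Theorem 2** *Let $C$ be convex and measurable. Then*

$$\limsup_n\,(1-q_n)^{1/n}\le\limsup_n\,(1-p_n)^{1/n}\qquad a.s.$$

The inequality can be strict. Both theorems concern $n$th roots, and neither asserts that a ratio of probabilities converges. The proofs follow a discussion of the estimation problem that suggested them.

## 2 Likelihoods and countable parameter spaces

Let $\{f_\theta:\theta\in\Theta\}$ be a finite or countable family of finite-valued densities. It need not contain the density of $P$. Write $\hat\theta_n=\theta$ if the likelihood is strictly higher at $\theta$ than at every other point. If there is no such point, we count $\hat\theta_n$ as different from every $\theta$. Define $\hat\theta_n^*$ in the same way from a bootstrap sample of size $n$, and put

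$$p_n(\theta)=\Pr(\hat\theta_n=\theta),\qquad q_n(\theta)={\Pr}^*(\hat\theta^*_n=\theta).$$

Newton (1993) observed that these probabilities involve all the likelihood comparisons at once, so that his theorem does not determine their rates. By keeping only the comparison with the true value, he obtained a common upper bound. For finite $\Theta$, Choirat and Seri (2012) give the exact rate of $p_n(\theta)$ under moment, steepness and support conditions. Does the bootstrap find the exact rate when there are infinitely many competitors and nothing is assumed about them?

Let $C_\theta$ consist of the finite mixtures $Q$ of point masses for which

$$\int\log f_\theta\,dQ>\int\log f_{\theta'}\,dQ\qquad\text{for all }\theta'\ne\theta .$$

The integrals lie in $[-\infty,\infty)$. This set is convex, and it is measurable because $\Theta$ is countable. Theorems 1 and 2 therefore give the answer.

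**Corollary 1** *For any finite or countable model and any $P$, with probability one, every $\theta\in\Theta$ satisfies*

$$q_n(\theta)^{1/n}-p_n(\theta)^{1/n}\to0 \tag{2}$$

*and*

$$\limsup_n\,{\Pr}^*(\hat\theta_n^*\ne\theta)^{1/n}\le\limsup_n\,\Pr(\hat\theta_n\ne\theta)^{1/n}. \tag{3}$$

In particular, if the maximum likelihood estimator (MLE) misses the true value $\theta_0$ with exponentially small probability, then so does the bootstrap MLE. Equality holds in (3) at $\theta_0$ whenever the right side equals $\sup_{\theta\ne\theta_0}\limsup_n p_n(\theta)^{1/n}$, because by (2) this supremum is a lower bound for the left side.

The argument does not use the fact that $f_\theta$ integrates to one. It covers any estimator that maximizes a sample average over a countable set.

## 3 Two examples

In both examples the sample space is $(0,2]$, and $P=P_{\theta_0}$ is uniform on $(0,1]$.

**The common rate need not be given by Sanov's formula.** Let $h_a$ be the density equal to $1-a$ on $(0,1/2]$ and $1+a$ on $(1/2,1]$. The model contains $f_{\theta_0}=h_0$ and $f_{\theta_1}=h_{1/2}$. It also contains a density $f_T$ for each finite union $T\subset(0,1]$ of rational intervals $(r,r']$ having total length at most $1/2$. This density equals $h_{1/4}$ on $T$, vanishes on the rest of $(0,1]$, and is constant on $(1,2]$.

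Every finite sample lies in some $T$, so the best of the $f_T$ has the likelihood of $h_{1/4}$. It follows that $\hat\theta_n=\theta_1$ exactly when the fraction of the sample in $(1/2,1]$ exceeds $s_2=\log(3/2)/\log(9/5)$. With $\kappa(s)=s\log(2s)+(1-s)\log(2-2s)$, the exponent of $p_n(\theta_1)$ is $\kappa(s_2)\approx0.074$.

Sanov's formula would instead minimize $K(Q|P)$ over all $Q$ under which $\theta_1$ has the largest expected loglikelihood. Beating $\theta_0$ requires $Q(1/2,1]>s_1=\log2/\log3$. Every density $h_a$ with $a<1$ that meets this requirement qualifies, since it gives each $f_T$ expected loglikelihood $-\infty$. The formula thus yields $\kappa(s_1)\approx0.035$. The bootstrap yields the true value, $0.074$.

**The bootstrap can understate the total error exponentially.** For $k\ge3$, divide $(0,1]$ into $k^3$ equal cells. Besides $\theta_0$, the parameters are the pairs $(k,T)$, where $T$ is a union of at most $k$ cells other than the first. Let $f_{k,T}$ equal $3$ on the first cell, $k/(k+1)$ on $T$, and $1/4$ on the rest of $(0,1]$, and let it be constant on $(1,2]$. The model is identifiable, and on $(0,1]$ all loglikelihood ratios against $\theta_0$ are bounded in absolute value by $\log4$. Three facts are used:

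- $\int f_{k,T}\,dP\le1/4+(3+k)/k^3\le17/36<1/2$.
- The pair $(k,T)$ can tie or beat $\theta_0$ only if the sample meets $(0,k^{-3}]$.
- There are at most $r^{3r+1}$ pairs with $k\le r$.

If some $X_i\le n^{-3}$, take $k=n$ and let $T$ consist of the other occupied cells. The likelihood ratio is then at least $3(n/(n+1))^{n-1}>1$. So the error probability is at least $1-(1-n^{-3})^n\sim n^{-2}$.

For an upper bound, take $r=\lfloor n/(6\log n)\rfloor$. By Markov's inequality, the pairs with $k\le r$ contribute at most $ne^{n/2}2^{-n}$. The others contribute at most $nr^{-3}$. Hence

$$\Pr(\hat\theta_n\ne\theta_0)=n^{-2+o(1)},$$

and the MLE is strongly consistent.

By the Borel–Cantelli lemma, almost surely $X_i>i^{-3/2}$ for all large $i$, so eventually $\min_{i\le n}X_i>n^{-3/2}$. Only the $e^{o(n)}$ pairs with $k\le\sqrt n$ can then compete in a bootstrap sample. Hoeffding's inequality and a union bound show that, almost surely, all these pairs have $\int f_{k,T}\,dP_n\le1/2$ for large $n$. Markov's inequality now gives

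$$\limsup_n\,{\Pr}^*(\hat\theta_n^*\ne\theta_0)^{1/n}\le1/2\qquad a.s.$$

Thus the bootstrap has the right rate for each wrong value and the wrong rate for their union.

One may also regard $(k,T)$ as a nuisance parameter attached to a single alternative. The example then shows that (2) does not extend to profile likelihoods without further assumptions. For phylogenies with unknown branch lengths, where the sample space is finite, see Newton (1996).

## 4 Proof of Theorem 1

We reduce the theorem to the case of a half-space. For a vector $w=(w_1,\ldots,w_k)$ of positive integers with sum $|w|$, define

$$D_w=\Big\{x\in\mathcal X^k:\sum_i\frac{w_i}{|w|}\,\delta_{x_i}\in C\Big\}.$$

This set is measurable, as is seen by repeating the $i$th coordinate $w_i$ times. For measurable $E\subset D_w$ with $P^k(E)>0$, put

$$Q_{w,E}(B)=\sum_i\frac{w_i}{|w|}\,P^k(x_i\in B\mid E).$$

Let $\Pi$ be the set of finite mixtures of these measures, over all $k$, $w$ and $E$. Each member of $\Pi$ has a bounded density with respect to $P$. It need not belong to $C$.

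**Theorem 3** *Let $C$ be convex and measurable, with $\rho$ and $d$ as in (1).*

*(a) $\rho=\exp\{-\inf_{Q\in\Pi}K(Q|P)\}$.*

*(b) There is a measurable $g\ge0$ with $\int g\,dP=\rho$ such that, for every $w$,*

$$\prod_i g(x_i)^{w_i}\ge1\qquad\text{for }P^k\text{-almost every }x\in D_w .$$

*(c) $P^k(D_w)=0$ unless $d$ divides $|w|$.*

Part (b) puts $C$, up to null sets, inside a half-space having the same rate. For convex sets with interior points, and under moment conditions, such half-spaces come from dominating points (Ney, 1983; Kuelbs, 2000; see also Léonard, 2010). The use of conditional marginals and information projections to bound $p_n$ from above is due to Csiszár (1984); see also Balsubramani (2020). The step added here is a matching lower bound for arbitrary $C$ and arbitrary weights.

The first lemma is a fractional version of a matching theorem of Daykin and Häggkvist (1981). We include its short proof.

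**Lemma 1** *Let $V_1,\ldots,V_k$ be finite nonempty sets and let $F\subset V_1\times\cdots\times V_k$. Suppose that, for each $j$ and each $v\in V_j$, at least a fraction $1-1/(2k)$ of the tuples with $j$th coordinate $v$ lie in $F$. Then some probability distribution on $F$ has uniform marginals.*

*Proof.* If not, the separating hyperplane theorem gives functions $u_i$ on $V_i$ and a number $s$ such that $\sum_iu_i(v_i)\ge s$ on $F$, while the averages $\bar u_i$ satisfy $\sum_i\bar u_i<s$. After subtracting constants, we may assume $\min u_i=0$ for each $i$. Then $s>0$.

Fix the $j$th coordinate at a zero of $u_j$ and average over the others. This gives $\sum_{i\ne j}\bar u_i\ge(1-1/(2k))s$. Summing over $j$ gives $(k-1)s\ge(k-1/2)s$, a contradiction. ∎

**Lemma 2** *Let $0<\epsilon\le1/(2k)$, and let $\mu_1,\ldots,\mu_k$ be probability measures with*

$$(\mu_1\times\cdots\times\mu_k)(D_w)\ge1-\frac{\epsilon}{8k}.$$

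*Draw $Nw_i$ points from $\mu_i$ for each $i$, all independently. For all large $N$, the empirical measure of the $N|w|$ points lies in $C$ with probability at least $\frac12(1-\epsilon)^{N|w|}$.*

*Proof.* Let $G_i$ be the set of $x$ for which the section of $D_w^c$ at $x_i=x$ has measure at most $1/(8k)$ under the product of the other $\mu$'s. By Markov's inequality, $\mu_i(G_i)\ge1-\epsilon$. Condition on the event that every point falls in its own $G_i$, which has probability at least $(1-\epsilon)^{N|w|}$. The points remain independent. Since $(1-\epsilon)^{k-1}\ge1/2$, the sections just described have measure at most $1/(4k)$ under the conditioned laws.

Let $V_i$ label the points $z_v$ drawn from $\mu_i$, and let $F$ be the set of tuples of labels with $(z_{v_1},\ldots,z_{v_k})\in D_w$. Given $z_v$ for some $v\in V_j$, the fraction of tuples through $v$ that are outside $F$ has mean at most $1/(4k)$. Changing one point labelled by $V_i$, $i\ne j$, alters this fraction by at most $1/(Nw_i)$. The squares of these bounds sum to at most $k/N$. By the bounded differences inequality (McDiarmid, 1989), the fraction exceeds $1/(2k)$ with probability at most $\exp\{-N/(8k^3)\}$.

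A union bound over the $N|w|$ labels shows that Lemma 1 applies with conditional probability at least $1/2$ when $N$ is large. If $\lambda$ is the distribution it provides, then

$$\sum_{(v_1,\ldots,v_k)\in F}\lambda(v_1,\ldots,v_k)\sum_i\frac{w_i}{|w|}\delta_{z_{v_i}}=\frac1{N|w|}\sum_i\sum_{v\in V_i}\delta_{z_v}.$$

The left side is a finite mixture of members of $C$, and the right side is the empirical measure. ∎

Write $H(t)=-t\log t-(1-t)\log(1-t)$.

**Lemma 3** *Every $Q\in\Pi$ satisfies $\rho\ge e^{-K(Q|P)}$. Also, if $P^k(D_w)>0$, then $p_{N|w|}>0$ for all large $N$.*

*Proof.* Let $Q=\sum_r\alpha_rQ_{w^r,E_r}$ be a finite mixture, where $\alpha_r>0$ and $w^r$ has length $k_r$. Put $R_r=P^{k_r}(\cdot\mid E_r)$. Fix a positive $\epsilon$ smaller than every $1/(4k_r)$.

Given a finite measurable partition $B_1,\ldots,B_J$ of $\mathcal X$, call a product of cells a box. Null cells are ignored throughout. A box $b\subset\mathcal X^{k_r}$ is *full* for $r$ if $P^{k_r}(E_r\mid b)\ge1-\eta_r$, where $\eta_r=\epsilon/(8k_r)$.

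The partition can be chosen so that, for each $r$, the full boxes carry $R_r$-mass at least $1-\epsilon$. To do this, approximate each $E_r$ within $P^{k_r}$-measure $\tau$ by a finite union $E_r'$ of rectangles, and use the partition generated by all their sides. The boxes in $E_r'$ that are not full have total measure at most $\tau/\eta_r$. So the part of $E_r$ outside full boxes has measure at most $\tau+\tau/\eta_r$, and it suffices to take $\tau$ small.

For a large number $t$, and each box $b$ that is full for $r$, let

$$N_{r,b}=\lfloor t\alpha_rR_r(b)/|w^r|\rfloor .$$

We shall form a group of observations for the pair $(r,b)$, taking $N_{r,b}w_i^r$ of them from the $i$th side of $b$. Let $n_j$ be the total number required from $B_j$, let $n=\sum_jn_j$, and let $\pi_j=n_j/n$. By construction, $n_j\le tQ(B_j)$, and $n\ge(1-2\epsilon)t$ for large $t$. Therefore $Q(B_j)=(1-2\epsilon)\pi_j+2\epsilon\pi_j'$ for some probability vector $\pi'$.

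Put $K(\pi)=\sum_j\pi_j\log(\pi_j/P(B_j))$. Passing to a partition does not increase the Kullback–Leibler number, and $(x+y)\log(x+y)\ge x\log x+y\log y$ for $x,y\ge0$. Since $K(\pi')\ge0$, these facts give

$$K(Q|P)\ge(1-2\epsilon)K(\pi)-H(2\epsilon). \tag{4}$$

The sample $X_1,\ldots,X_n$ has cell counts $(n_j)$ with probability at least $(n+1)^{-J}e^{-nK(\pi)}$ (Dembo and Zeitouni, 1998, Lemma 2.1.9). On this event, condition on the cell of each observation and form the groups by a fixed rule. The groups are conditionally independent. Lemma 2 applies to each, with $\mu_i$ equal to $P$ conditioned on the $i$th side of the box. If every group has its empirical measure in $C$, then $P_n\in C$. Thus

$$p_n\ge2^{-G}(1-\epsilon)^n(n+1)^{-J}e^{-nK(\pi)},$$

where the number $G$ of groups does not depend on $t$. Take $n$th roots, use (4), and let $t\to\infty$ and then $\epsilon\to0$. This proves the first assertion.

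For the second, take $Q=Q_{w,D_w}$ and select one full box. With positive probability, the first $Nw_1$ observations fall in its first side, the next $Nw_2$ in its second, and so on. Lemma 2 applies conditionally on this event. ∎

*Proof of Theorem 3.* If $P^k(D_w)>0$, Lemma 3 shows that $d$ divides both $N|w|$ and $(N+1)|w|$ for large $N$. This proves (c). If $\Pi$ is empty, every $D_w$ is null, so $\rho=0$ and we take $g=0$.

Otherwise $K_0=\inf_\Pi K(Q|P)$ is finite. We use the following theorem (Topsøe, 1979; Csiszár, 1984). For any convex set $\Pi$ of probability measures with finite infimum $K_0$, there is a probability measure $\tilde Q\ll P$, not necessarily in $\Pi$, such that

$$K(Q|P)\ge K(Q|\tilde Q)+K_0\qquad\text{for all }Q\in\Pi .$$

Let $g=e^{-K_0}\,d\tilde Q/dP$. For $Q\in\Pi$, both Kullback–Leibler numbers above are finite. Hence $\log g$ is $Q$-integrable, and

$$\int\log g\,dQ=K(Q|P)-K(Q|\tilde Q)-K_0\ge0 .$$

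If $E=\{x\in D_w:\prod_ig(x_i)^{w_i}<1\}$ had positive measure, then $Q_{w,E}$ would violate this inequality. So $E$ is null.

Taking $w=(1,\ldots,1)$ and using Markov's inequality, we get $p_m\le(\int g\,dP)^m=e^{-mK_0}$. Thus $\rho\le e^{-K_0}$. Lemma 3 gives the reverse inequality, which completes (a) and (b). ∎

*Proof of Theorem 1.* There are countably many vectors $w$ and countably many tuples of distinct indices. Almost surely, therefore, no tuple $(X_{i_1},\ldots,X_{i_k})$ with distinct indices falls in one of the null sets of Theorem 3(b) and (c). Every bootstrap sample consists of such a tuple with some multiplicities $w$.

It follows that $q_{n,m}=p_m=0$ unless $d$ divides $m$. It also follows that $P^*_{n,m}\in C$ implies $\prod_jg(Y_{n,j})\ge1$. Consequently, for all $n$ and $m$,

$$q_{n,m}^{1/m}\le\frac1n\sum_{i=1}^ng(X_i). \tag{5}$$

The right side tends to $\rho$ almost surely. This finishes the proof if $\rho=0$.

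Suppose $\rho>0$. For fixed $k$, the quantity $q_{n,k}$ is within $k^2/n$ of a bounded $U$-statistic with mean $p_k$. So, almost surely, $q_{n,k}\to p_k$ for every $k$ (Serfling, 1980, Chapter 5).

Fix $k$ with $p_k>0$. The set $\{r:p_r>0\}$ is closed under addition and thus contains all large multiples of $d$. Every large multiple $m$ of $d$ can therefore be written as $ak+r$, where $r$ ranges over a fixed finite set on which $p_r>0$. By convexity,

$$q_{n,m}\ge q_{n,k}^a\,q_{n,r}.$$

Hence $\liminf q_{n,m}^{1/m}\ge p_k^{1/k}$ as $n,m\to\infty$ with $d$ dividing $m$. Take the supremum over $k$, and combine with (5) and (1). ∎

## 5 Proof of Theorem 2

Call a finite nonempty set $S$ of indices *bad* if $|S|^{-1}\sum_{i\in S}\delta_{X_i}\notin C$. We show that bad sets are rare, and that a bootstrap sample outside $C$ can usually be cut into pieces that are bad or within one index of being bad.

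**Bad sets are rare.** We may assume $\limsup(1-p_n)^{1/n}<1$. Choose $\beta$ strictly between this number and $1$. Let $U_{n,m}$ be the fraction of the $m$-subsets of $\{1,\ldots,n\}$ that are bad. As a $U$-statistic, it is a reverse martingale in $n\ge m$ (Serfling, 1980, Chapter 5), and its mean is $1-p_m$. Doob's inequality gives

$$\Pr\Big(\sup_{n\ge m}U_{n,m}>\beta^m\Big)\le(1-p_m)\beta^{-m},$$

which is summable. Almost every data sequence therefore has an $m_0$ such that $U_{n,m}\le\beta^m$ whenever $n\ge m\ge m_0$. Fix such a sequence.

Write $Y_{n,t}=X_{I_t}$, where the *indices* $I_t$ at the *positions* $t=1,\ldots,n$ are independent and uniform on $\{1,\ldots,n\}$. Let $L=\lceil n^{1/3}\rceil$. A set $T$ of at least $m_0$ positions is a *witness* if its indices are distinct and one of the following holds:

- they form a bad set;
- $|T|\ge L$, and they form a bad set once some further index $i\le n$ is adjoined.

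For fixed $T$ of size $m$, these two events have probabilities at most $\beta^m$ and $n\beta^{m+1}$. Thus

$${\Pr}^*(T\text{ is a witness})\le\beta_n^{|T|},\qquad\beta_n=\beta(n+1)^{1/L}\to\beta. \tag{6}$$

**Patterns.** Fix $0<\epsilon<1/20$. A *pattern* is a family of disjoint sets of positions formed as follows. Mark at most $8\epsilon n$ positions as unused and at most $\epsilon n$ as special. Cut the remaining positions, in their natural order, into at most $\epsilon n$ runs. Either there are no special positions and the sets are the runs, or there is one special position per run and the $j$th is added to the $j$th run.

A pattern is determined by the unused positions, the special positions and the first positions of the runs. So there are at most $e^{nH(10\epsilon)}3^{10\epsilon n}$ patterns. Let $W$ be the event that some pattern consists entirely of witnesses. By (6) and independence, for large $n$,

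$${\Pr}^*(W)\le e^{nH(10\epsilon)}\,3^{10\epsilon n}\,\beta_n^{(1-8\epsilon)n}. \tag{7}$$

Let $M_i$ count the draws of index $i$. A draw is *heavy* if its index has $M_i>n^{1/4}$. At most $n^{3/4}$ indices have this property. Put $\gamma_n=(\log n)^{-1/2}$. A union bound over sets of indices and sets of positions gives

$${\Pr}^*(\text{more than }\gamma_nn\text{ draws are heavy})\le4^nn^{-\gamma_nn/4}, \tag{8}$$

and the $n$th root of this bound tends to zero.

**Lemma 4** *For all $n$ beyond a bound depending only on $\epsilon$ and $m_0$, the following holds. If $M=(M_1,\ldots,M_n)$ has at most $\gamma_nn$ heavy draws and $(1/n)\sum_iM_i\delta_{X_i}\notin C$, then $\Pr^*(W\mid M)\ge1/2$.*

The lemma bounds $1-q_n$ by twice (7) plus (8). Theorem 2 follows on taking $n$th roots, letting $n\to\infty$ and then $\epsilon\to0$, and finally decreasing $\beta$.

*Proof of Lemma 4.* Given $M$, the bootstrap sample is a uniformly random arrangement of $n$ labelled draws. We first classify the draws, using only $M$ and the data.

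Since $C$ is convex, $M/n$ lies outside the convex hull of the vectors $1_S/|S|$ for nonempty $S\subset\{1,\ldots,n\}$ that are not bad. Separation gives a function $u$ on $\{1,\ldots,n\}$ with $\sum_iM_iu(i)\ge0$ such that

$$S\ne\emptyset\ \text{ and }\ \sum_{i\in S}u(i)\ge0\quad\Longrightarrow\quad S\text{ is bad}. \tag{9}$$

(Take $u=0$ if the hull is empty.) The *value* of a draw is $u$ at its index. Discard the $\lceil\epsilon n\rceil$ draws of least value, breaking ties by label, and let $-s$ be the largest discarded value. If $s\le0$, all retained values are nonnegative. If $s>0$, divide $u$ by $s$. The retained values are then at least $-1$, and their total is at least $\epsilon n$.

*Case 1: either $s\le0$, or $s>0$ and $\max u\ge L$ after rescaling.* Call a draw *ordinary* if it is retained and not heavy. By (9), any $L$ ordinary draws with distinct indices occupy a witness. When $s>0$, this is seen by adjoining a maximizer of $u$ if it is not already present.

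Outside Case 1, replace $u$ by $\min(u,c)$, with $c>0$ chosen so that the retained total is exactly $\epsilon n$. Property (9) persists, all values are below $L$, and the positive retained values sum to at most $n$. Define

$$A_0=\max(48/\epsilon^3,m_0),\qquad A_{j+1}=A_j^2,\qquad J=\lceil4/\epsilon\rceil .$$

For some $A=A_j$ with $j<J$, the retained values in $(A,A^2]$ sum to at most $\epsilon n/4$. Call a retained draw *ordinary* if it is not heavy and has value at most $A$. Call it *special* if its value exceeds $A^2$. At most $n/A\le\epsilon n$ retained draws have value above $A$. Here, as in Case 1, the number $N$ of ordinary draws is at least $(1-3\epsilon)n$ for large $n$.

Let $\mu$ be the mean ordinary value, and let $\Sigma\le n$ be the total special value. For large $n$,

$$N\mu+\Sigma\ge\epsilon n-\epsilon n/4-A_J\gamma_nn\ge\epsilon n/2. \tag{10}$$

The ordinary values have mean square at most $1+An/N\le3A$. A sum of $\ell$ of them, sampled without replacement, therefore has mean $\ell\mu$ and variance at most $3A\ell$.

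In every case, now condition on the positions of all draws that are not ordinary. The ordinary draws fill the other positions in uniformly random order. We cut these positions into successive runs. In Case 1 the runs have length $L$.

*Case 2: Case 1 fails and $\Sigma\le\epsilon n/4$.* Again use runs of length $L$, leaving the special draws unused. By (10), $\mu\ge\epsilon/4$. Chebyshev's inequality shows that a run has negative total with probability at most $48A_J/(\epsilon^2L)$, which is below $\epsilon$ for large $n$.

*Case 3: Case 1 fails and $\Sigma>\epsilon n/4$.* Let $a_1,a_2,\ldots$ be the special values in order of position. Give the $j$th run length $\ell_j=\lfloor a_jN/\Sigma\rfloor$, and add the $j$th special position to it. Then

$$m_0\le A^2/4\le\ell_j\le4L/\epsilon,\qquad N-\epsilon n\le\sum_j\ell_j\le N .$$

By (10), the total value of the $j$th set has mean

$$a_j+\ell_j\mu\ge\ell_j(\Sigma+N\mu)/N\ge\ell_j\epsilon/2 .$$

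This total is negative with probability at most $12A/(\epsilon^2\ell_j)\le48/(\epsilon^2A)\le\epsilon$. The special index differs from all ordinary indices, because its value is larger.

In all three cases, for large $n$, there are at most $\epsilon n$ runs. Each has length between $m_0$ and $4L/\epsilon$, and together they cover at least $(1-4\epsilon)n$ positions. Since ordinary draws are not heavy, a given run repeats an index with probability at most

$$(4L/\epsilon)^2\,\frac{n^{1/4}}{N-1}=O(n^{-1/12}),$$

which is eventually below $\epsilon$. By (9), each set thus fails to be a witness with probability at most $2\epsilon$.

Markov's inequality shows that, with probability at least $1/2$, the runs belonging to failed sets cover at most $4\epsilon n$ positions. Remove the failed sets, and mark every position outside the remaining sets as unused. At most $8\epsilon n$ positions are so marked, and what remains is a pattern of witnesses. ∎
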